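\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand\R{\mathbf{R}}
\newcommand\Kr{\mathcal{K}}
\title{Sharp nonquadratic forms of finite termination for secant methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Vavasis proved that his secant method shrinks an invariant subspace at
every step on a convex quadratic. We extend this theorem to strongly
convex functions with Lipschitz Hessian. The extension determines all
possible asymptotic error sequences of the method in $\R^n$: up to
bounded factors, they are exactly those with
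$\sum(e_{k+1}/e_k)^2<\infty$ and $e_{k+n}=O(e_ke_{k+1})$. A rescaling
turns the method into BFGS, for which we obtain error bounds independent
of $n$. When the initial matrix is the Hessian at the solution, the exact
worst-case order of $k$ BFGS steps is $2,3,5,7,10,13,18,\ldots$, half the
number of binary partitions of $2k+2$. Line searches are exact throughout.
\end{abstract}

\section{Change of basis with a scaling factor}

Let $n\ge2$, and let $f:\R^n\to\R$ be a $C^2$ function such that, for all
$x,x'$,
\begin{equation}
0\prec\mu I\preceq\nabla^2f(x)\preceq\Lambda I,\qquad
\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|.
\label{eq:class}
\end{equation}
Write $x^*$ for its minimizer and $A_0=\nabla^2f(x^*)$. We study the
following iteration from an arbitrary point $x_0$. The scalars
$\gamma_k>0$ are specified below.
\begin{tabbing}
++++\=++\=++\=\kill
\> {\bf Algorithm 1} \\
{[1]}\>$L_0:=I$; \\
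{[2]}\>for $k=0,1,\ldots$ \\
{[3]}\>\>$p_k:=-L_k^T\nabla f(x_k)$; stop if $p_k=0$; \\
{[4]}\>\>$\alpha_k:=\argmin\{f(x_k+\alpha L_kp_k):\alpha\ge0\}$; \\
{[5]}\>\>$x_{k+1}:=x_k+\alpha_kL_kp_k$; \\
{[6]}\>\>$g_k:=-L_k^T\nabla f(x_{k+1})$; \\
{[7]}\>\>$l_k:=I+p_k(g_k+(\gamma_k-1)p_k)^T/\|p_k\|^2$; \\
{[8]}\>\>$L_{k+1}:=L_kl_k$; \\
{[9]}\>end
\end{tabbing}
The error is $e_k=\|x_k-x^*\|$, taken to be zero after termination.

The choice $\gamma_k=1$ is the method of Vavasis \cite{Vav}, who calls it
SDICOV. His main theorem concerns quadratic $f$. It says that the
smallest invariant subspace of $L_k^TA_0L_k$ containing $p_k$ decreases
strictly with $k$. Hence the method stops within $n$ steps, and within
$s$ steps if $A_0$ has $s$ distinct eigenvalues. No convergence theorem
for other functions is given there.

Section~\ref{sec:step} extends his theorem to the class
\eqref{eq:class}. Section~\ref{sec:curves} derives the best possible
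replacement for $n$-step termination, and Sections~\ref{sec:free}
and~\ref{sec:order} treat $s$-step termination.

We first record some identities. The line search gives $p_k^Tg_k=0$, so
$p_{k+1}=l_k^Tg_k=g_k$. Put $u_k=p_k/\|p_k\|$ and
$h_k=p_{k+1}/\|p_k\|$. When only one step is involved, we omit the index
$k$ and write $+$ for $k+1$. Block matrices refer to the decomposition
$\sspan(u)\oplus u^\perp$, and $P=I-uu^T$. Thus
\begin{equation}
l=\begin{pmatrix}\gamma&h^T\\0&I\end{pmatrix},\qquad
l^{-T}l^{-1}=P+\gamma^{-2}(u-h)(u-h)^T.
\label{eq:l}
\end{equation}
Let $B=(LL^T)^{-1}$, $d=x_+-x$ and $y=\nabla f(x_+)-\nabla f(x)$. Since
$L^{-1}d=\alpha p$ and $L^Ty=p-p_+$, we have $d^TBd=\alpha y^Td$, and
\eqref{eq:l} gives
\begin{equation}
B_+=B-\frac{Bdd^TB}{d^TBd}+\frac{d^TBd}{\gamma^2}\frac{yy^T}{(y^Td)^2},
\qquad \det B_+=\frac{\det B}{\gamma^2}.
\label{eq:B}
\end{equation}
Our second choice of scaling is $\gamma_k^2=\lambda\alpha_k$, with
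$\lambda\in[\mu,\Lambda]$ fixed. Then \eqref{eq:B} is the BFGS update of
$\lambda B$, so Algorithm 1 is BFGS with initial matrix $\lambda I$, in
the product form of \cite{BGG}. Other initial matrices reduce to this one
by a linear change of variables.

The last item needed from this section is global convergence. Trace
arguments of the following kind go back to Powell \cite{Pow71}, and the
linear rate for BFGS is due to Byrd and Nocedal \cite{BN}. We repeat their
argument because independence of $n$ will matter. The letters $C,c$
denote positive constants that may change from line to line, and
$\asymp$ denotes equality up to such factors.

\begin{lemma}\label{lem:global}
For both SDICOV and BFGS there are $C$ and $q<1$ such that
\[
\|L_k\|+\|L_k^{-1}\|\le C,\qquad e_k\le Cq^ke_0\qquad(k\ge0).
\]
The constants depend only on $\mu$, $\Lambda$, an upper bound on $Me_0$,
and, in the case of SDICOV, on $n$.
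\end{lemma}
\begin{proof}
Since $f(x_k)$ decreases, $e_j\le\sqrt{\Lambda/\mu}\,e_k$ for $j\ge k$.
Let $J_k$ be the mean of $\nabla^2f$ on the segment $[x_k,x_{k+1}]$. Then
$y_k=J_kd_k$ and $\|J_k-A_0\|\le CMe_k$. If $\theta$ is the angle between
$d$ and $Bd=-\alpha\nabla f(x)$, the usual estimate for exact line search
is
\begin{equation}
f(x_+)-f(x^*)\le\bigl(1-(\mu/\Lambda)\cos^2\theta\bigr)(f(x)-f(x^*)).
\label{eq:decrease}
\end{equation}

For SDICOV, pass to the variables $A_0^{1/2}x$, in which the Hessian at
the minimizer is $I$. This changes $B_0$, $\mu$, $\Lambda$ and $M$ but
preserves \eqref{eq:B}. Let $\theta'$ be the angle between $d$ and $y$ in
these variables, so that $\tan\theta_k'\le CMe_k$. By \eqref{eq:B},
\[
\tr B_+=\tr B+\frac{d^TBd}{d^Td}(\tan^2\theta'-\tan^2\theta).
\]
The trace increases only if $\theta_k<\theta_k'$, and then by a factor of
at most $1+CM^2e_k^2$. On such a step $\cos\theta_k\ge c$, so $f-f(x^*)$
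contracts by a fixed factor. The sum of $e_k^2$ over these steps is
therefore at most $Ce_0^2$, and $\tr B_k$ is bounded. Since $\det B_k$ is
constant, $B_k^{-1}$ is bounded too. Hence $\cos\theta_k\ge c$ for all
$k$, and \eqref{eq:decrease} gives the linear rate.

For BFGS, keep the original variables and let
$\Psi(B)=\tr B-\log\det B-n\ge0$. With $\tau=d^TBd/d^Td$ we have
$\alpha\le\tau/\mu$, so
\[
\Psi(B_+)-\Psi(B)
=\frac{\|y\|^2}{\lambda y^Td}-\frac{\tau}{\cos^2\theta}+\log(\lambda\alpha)
\le C+\log\cos^2\theta.
\]
As $\Psi(B_0)=0$, the arithmetic--geometric mean inequality gives
$\sum_{j<k}\cos^2\theta_j\ge ck$. The linear rate again follows from
\eqref{eq:decrease}.

To bound $L_k$, let $\bar A=L^TJL$. For any choice of $\gamma$,
\begin{equation}
\bar Au=(u-h)/\alpha.
\label{eq:mean}
\end{equation}
Consequently $l^T\bar Al=\diag(\gamma^2/\alpha,\bar S)$, where $\bar S$
is the Schur complement of the first entry of $\bar A$. Here
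$\gamma^2/\alpha=\lambda$, and the eigenvalues of $\bar S$ lie between the
extreme eigenvalues of $\bar A$. Also
$(1+CMe_k)^{-1}A_0\preceq J_k\preceq(1+CMe_k)A_0$. By induction, the
eigenvalues of $L_k^TA_0L_k$ lie in $[\mu/\Pi_k,\Lambda\Pi_k]$, where
$\Pi_k=\prod_{j<k}(1+CMe_j)^2$. The linear rate bounds $\Pi_k$.
\end{proof}

\section{Extension of the invariant subspace theorem}
\label{sec:step}

It is useful to separate the linear algebra from $f$. Given a symmetric
positive definite $A$, a vector $p\ne0$, a vector $p_+\perp p$ and
$\gamma>0$, define $u,h,l$ as above and let $A_+=l^TAl$. We call the
passage from $(A,p)$ to $(A_+,p_+)$ a {\em step}. Write
\[
A=\begin{pmatrix}a&b^T\\b&G\end{pmatrix},\qquad r=b+ah.
\]
The vector $r\perp u$ is the {\em defect} of the step. Multiplying out,
\begin{equation}
A_+=\begin{pmatrix}\gamma^2a&\gamma r^T\\
\gamma r&G+(rr^T-bb^T)/a\end{pmatrix},\qquad
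p_+=\|p\|\,\frac{r-b}{a}.
\label{eq:block}
\end{equation}
A step may thus be specified by $\gamma$ and an arbitrary $r\perp u$. A
{\em run} is a sequence of consecutive steps. It is {\em $K$-bounded} if
all eigenvalues of all $A_k$ lie in $[1/K,K]$ and all $\gamma_k$ and
$\|h_k\|$ are at most $K$.

Algorithm 1 generates a run with $A_k=L_k^TA_0L_k$. By
Lemma~\ref{lem:global} and \eqref{eq:mean}, we have
$\alpha_k\asymp1$, the run is bounded, and
$\|A_ku_k-(u_k-h_k)/\alpha_k\|\le CMe_k$. Taking components along $u_k$
and orthogonal to it, we obtain
\begin{equation}
\|r_k\|+|a_k-1/\alpha_k|\le CMe_k,\qquad \|p_k\|\asymp e_k.
\label{eq:defect}
\end{equation}
In particular, all defects vanish when $f$ is quadratic.

The invariant subspace in Vavasis's theorem is
$\Kr(A,p)=\sspan(p,Ap,\ldots)$. An arbitrarily small defect can enlarge
it, so we follow instead the vector polynomial
\[
V(z)=\adj(A-zI)\,p.
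\]
It has degree $n-1$ and leading coefficient $\pm p$. Its values at real
$z$ span $\Kr(A,p)$, as one sees by diagonalizing $A$.

\begin{theorem}\label{thm:step}
For every step and every nonreal $z$,
\begin{equation}
\|V_+(z)\|\le\frac{(1+\gamma)^2(3+2\|h\|)}{a}
\bigl(|\gamma^2a-z|+\|r\|\bigr)
\Bigl(1+\frac{\|r\|}{|\im z|}\Bigr)\|V(z)\|.
\label{eq:mult}
\end{equation}
In a $K$-bounded run, we also have the coefficientwise estimate
\begin{equation}
V_+(z)=(\gamma^2-z/a)PV(z)+O(\|r\|\,\|p\|),
\label{eq:add}
\end{equation}
with a constant depending only on $K$ and $n$. If $r=0$, then
$\Kr(A_+,p_+)=\Kr(A,p)\cap p^\perp$.
\end{theorem}
\begin{proof}
Scale so that $\|p\|=1$. Put
\[
T=G-zI,\quad D=\det T,\quad \hat b=T^{-1}b,\quad \hat r=T^{-1}r,\quad
\delta=\gamma^2a-z.
\]
Block elimination gives $V(z)=D\,(1,-\hat b)$. Let
$w=h-\gamma^2r/\delta$. Since $(rr^T-bb^T)/a=rh^T+hb^T$, the Schur
complement of the entry $\delta$ in $A_+-zI$ is $\Sigma=T+rw^T+hb^T$.
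Block elimination now gives
\[
V_+(z)=\bigl(-\gamma r^T\adj(\Sigma)h,\ \delta\adj(\Sigma)h\bigr).
\]
By the Sherman--Morrison formula, $\adj(Y+hb^T)h=\adj(Y)h$ for invertible
$Y$, and hence for all $Y$. A second use of that formula, with
$T^{-1}h=(\hat r-\hat b)/a$, yields
\[
\adj(\Sigma)h=\adj(T+rw^T)h
=\frac Da\bigl[(1+w^T\hat b)\hat r-(1+w^T\hat r)\hat b\bigr].
\]
Set $v=(1+h^T\hat b)\hat r-(1+h^T\hat r)\hat b$ and substitute for $w$.
The terms in $1/\delta$ cancel from the first component, leaving
\begin{equation}
V_+(z)=\frac Da\Bigl(-\gamma r^Tv,\ \
\delta v+\gamma^2\bigl[(r^T\hat r)\hat b-(r^T\hat b)\hat r\bigr]\Bigr).
\label{eq:exact}
\end{equation}

Let $t=\|r\|/|\im z|$. Since $G$ is real and symmetric,
$\|\hat r\|\le t$. Both $|D|$ and $|D|\|\hat b\|$ are at most $\|V(z)\|$,
so $|D|\|v\|\le(1+2\|h\|)(1+t)\|V(z)\|$. Therefore
\[
a\|V_+(z)\|\le\bigl[(\gamma\|r\|+|\delta|)(1+2\|h\|)(1+t)
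+2\gamma^2\|r\|t\bigr]\|V(z)\|,
\]
which implies \eqref{eq:mult}.

If $r=0$, then \eqref{eq:exact} reads $V_+=(\delta/a)PV$. Taking spans,
$\Kr(A_+,p_+)=P\Kr(A,p)$, and this equals $\Kr(A,p)\cap p^\perp$ because
$p\in\Kr(A,p)$. Finally, fix $A,p,\gamma$. By \eqref{eq:block}, each
coefficient of $V_+$ is a polynomial in $r$. Its degree, its
coefficients and $\|r\|$ are bounded in terms of $K$ and $n$. Comparison
with $r=0$ gives \eqref{eq:add}.
\end{proof}

The case $r=0$, $\gamma=1$ contains Theorem 1 of \cite{Vav}. For $r=0$
the identity is related to the removal of the first row and column of a
Jacobi matrix, and our use of it in Section~\ref{sec:free} is in the
spirit of the step-by-step sum rules of Killip and Simon \cite{KS}.

\section{Recovering an objective function}

For lower bounds we need a converse to \eqref{eq:defect}. The device of
correcting a quadratic on disjoint balls is the one used for BFGS in
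\cite{LLW,XH}.

\begin{lemma}\label{lem:realize}
Consider a $K$-bounded run that is infinite or ends with a zero vector,
and suppose $\|r_k\|\le K\|p_k\|$ for all $k$. If $\|p_0\|$ and
$\sup_k\|h_k\|$ are sufficiently small, then the run is generated by
Algorithm 1, with the given $\gamma_k$, on a function satisfying
\eqref{eq:class}. Moreover,
\[
\alpha_k=1/a_k,\qquad e_k\asymp\|p_k\|,\qquad M\le C,\qquad
\sup_x\|\nabla^2f(x)-A_0\|\le C\|p_0\|.
\]
The constants and the required smallness depend only on $K$.
\end{lemma}
\begin{proof}
Let $L_k=l_0\cdots l_{k-1}$. Both $L_k$ and $L_k^{-1}$ are bounded, since
$A_k=L_k^TA_0L_k$. Define
\[
d_k=L_kp_k/a_k,\qquad x_k=-\sum_{j\ge k}d_j,\qquad v_k=-L_k^{-T}p_k,
\qquad w_k=v_k-A_0x_k.
\]
As $l_k^Tp_{k+1}=p_{k+1}$, we have $L_k^Tv_{k+1}=-p_{k+1}$. Hence
\[
L_k^T(w_{k+1}-w_k)=p_k-p_{k+1}-A_kp_k/a_k=-\|p_k\|\,r_k/a_k.
\]
The norms $\|p_k\|$ decrease geometrically, and $w_k$ tends to (or ends
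at) zero. Thus $\|w_k\|\le C\|p_k\|^2$. The smallness assumptions now give
$\|x_k\|\asymp\|p_k\|$ and $\|x_{k+1}\|\le\|x_k\|/4$.

Fix a smooth radial function $\psi$ that equals $1$ near the origin and
is supported in the ball of radius $1/2$. Set
\[
f(x)=\tfrac12x^TA_0x+\sum_{k:\,x_k\ne0}
\psi\Bigl(\frac{x-x_k}{\|x_k\|}\Bigr)\,w_k^T(x-x_k).
\]
The supports of the summands are disjoint and exclude $0$. The $k$th
summand has second derivative $O(\|p_k\|)$ and third derivative $O(1)$.
So the series converges in $C^2$, and $f$ has the stated Hessian bounds,
with $x^*=0$, $\nabla^2f(0)=A_0$ and $\nabla f(x_k)=v_k$. Since
$v_{k+1}^Td_k=-p_{k+1}^Tp_k/a_k=0$, the exact line search from $x_k$ along
$L_kp_k$ ends at $x_{k+1}$. Induction on $k$ completes the proof.
\end{proof}

\section{The error sequences of SDICOV}
\label{sec:curves}

For the classical secant methods, the known substitutes for $n$-step
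termination are necessary conditions on the errors. Burmeister \cite{Bur}
proved $e_{k+n}=O(e_k^2)$. Ritter \cite{Rit} obtained
$e_{k+n}=O(e_ke_{k+n-1})$ under an additional hypothesis on the iterates.
Powell \cite{Pow84} examined such product estimates, with a separate
treatment of $n=2$, and Xu and Hu \cite{XH} showed that Ritter's estimate
can fail for $n=3$. For SDICOV we obtain conditions that are necessary
and sufficient, as Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} did for
GMRES.

\begin{theorem}\label{thm:curves}
Let $n\ge2$. For a sequence of positive numbers $t_k$, the following are
equivalent.
\begin{enumerate}
\item[(i)] There are a function on $\R^n$ satisfying \eqref{eq:class}, a
starting point and an index $k_0$ such that the SDICOV errors satisfy
$e_k\asymp t_{k+k_0}$ for $k\ge0$.
\item[(ii)] $\sum_k(t_{k+1}/t_k)^2<\infty$ and $t_{k+n}=O(t_kt_{k+1})$.
\end{enumerate}
\end{theorem}
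\begin{proof}
Suppose (i) holds. Condition (ii) is unaffected by shifts and bounded
factors, so it suffices to check it for $\|p_k\|\asymp e_k$. By
\eqref{eq:block} with $\gamma=1$,
\[
\tr A_{k+1}=\tr A_k+(\|r_k\|^2-\|b_k\|^2)/a_k.
\]
The traces are positive, and $\sum\|r_k\|^2<\infty$ by \eqref{eq:defect}
and Lemma~\ref{lem:global}. Hence $\sum\|b_k\|^2<\infty$, and so
$\sum\|h_k\|^2<\infty$. This is the first condition.

Next, \eqref{eq:block} shows that $A_{k+1}$ is within $\|r_k\|$ of a block
diagonal matrix with first entry $a_k$. Since $p_{k+1}\perp u_k$, there is
a vector polynomial $Q$ of degree at most $n-2$ with
\[
V_{k+1}(z)=(1-z/a_k)Q(z)+O(\|r_k\|\,\|p_{k+1}\|).
\]
The error term is $O(e_ke_{k+1})$. Apply \eqref{eq:add} to steps
$j=k+1,\ldots,k+n-1$. Each contributes $O(e_j^2)=O(e_ke_{k+1})$, so
\[
V_{k+n}(z)=\prod_{j=k}^{k+n-1}(1-z/a_j)\;P_{k+n-1}\cdots P_{k+1}Q(z)
+O(e_ke_{k+1}).
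\]
Take remainders on division by $\prod_{j=k}^{k+n-1}(z-a_j)$. This
operation is uniformly bounded on polynomials of degree at most $2n$. It
annihilates the first term on the right and fixes the left side, which
has degree $n-1$. The leading coefficient gives
$\|p_{k+n}\|=O(e_ke_{k+1})$, proving (ii).

Now suppose (ii) holds, and let $\rho_k=t_{k+1}/t_k$. Multiplying the
sequence by a constant, we may assume $t_{k+n}\le t_kt_{k+1}$. Discarding
initial terms, we may assume that $t_0$ and $\sum\rho_k^2$ are as small as
we wish. In the rest of the proof, constants depend only on $n$.

Fix $N$. We construct a run with all $\gamma_j=1$ backward from index $N$,
so that for $j\le N$
\begin{equation}
\|p_j\|=t_j,\qquad \|r_j\|\le Kt_j,\qquad
|\lambda_i(A_j)-i|\le\tfrac14\quad(1\le i\le n).
\label{eq:back}
\end{equation}
Here $\lambda_i$ denotes the $i$th smallest eigenvalue. The constant $K$
is chosen below. We assume $Kt_0\le1$ and $\rho_j\le\min(1/2,1/K)$, so
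that the constants $C$ do not depend on $K$. Start with
$A_N=\diag(1,\ldots,n)$, let $p_N$ be an eigenvector of length $t_N$, and
let $p_{N+1}=0$. Then $r_N=0$.

Suppose \eqref{eq:back} holds for $k<j\le N$. Let $m=\min(k+n,N+1)$, and
choose a unit vector $w$ orthogonal to the at most $n-1$ vectors
$p_{k+1},\ldots,p_{m-1}$. By \eqref{eq:add},
\[
w^TV_{j+1}(z)=(1-z/a_j)\,w^TV_j(z)+O(Kt_j^2)\qquad(k<j<m).
\]
Multiplication by $1-z/a_j$ is uniformly bounded below on polynomials of
degree less than $n$. Also $V_m=O(t_{k+n})$. So the coefficients of
$w^TV_{k+1}$ are bounded by
\[
C(t_{k+n}+Kt_{k+1}^2)\le2Ct_kt_{k+1}.
\]
Some unit eigenvector $v$ of $A_{k+1}$ has $|w^Tv|\ge n^{-1/2}$. If
$\sigma$ is its eigenvalue and $\sigma'$ ranges over the others, then
\[
w^TV_{k+1}(\sigma)=(w^Tv)(v^Tp_{k+1})\prod_{\sigma'}(\sigma'-\sigma).
\]
The eigenvalues are at least $1/2$ apart, so $|v^Tu_{k+1}|\le Ct_k$. Let
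$u_k$ be the normalized projection of $v$ on $u_{k+1}^\perp$. Then
$\|u_k-v\|\le Ct_k$. Define
\[
p_k=t_ku_k,\qquad l_k=I+\rho_ku_ku_{k+1}^T,\qquad
A_k=l_k^{-T}A_{k+1}l_k^{-1}.
\]
By \eqref{eq:block}, the defect of this step is
\[
r_k=P_kA_{k+1}u_k=P_k(A_{k+1}-\sigma I)(u_k-v).
\]
Thus $\|r_k\|\le Ct_k$, and we take $K$ to be this last constant.

It remains to check the eigenvalues of $A_k$. By \eqref{eq:block}, the
characteristic polynomials of $A_j$ and $A_{j+1}$ both differ from
$(a_j-z)\det(G_j-zI)$ by
\[
O(\|b_j\|^2+\|r_j\|^2)=O(\rho_j^2+K^2t_j^2).
\]
Summing over $k\le j<N$, we find that $\det(A_k-zI)$ differs from
$\prod_i(i-z)$ by $O(\sum\rho_j^2+K^2t_0^2)$. When this is small enough,
its roots are within $1/4$ of $1,\ldots,n$. So \eqref{eq:back} holds for
$j=k$.

The bounds \eqref{eq:back} do not involve $N$. Letting $N\to\infty$ along
a diagonal subsequence gives an infinite run that satisfies them.
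Lemma~\ref{lem:realize} applied to this run gives (i).
\end{proof}

In particular, SDICOV converges Q-superlinearly from every starting
point. The theorem also determines its worst-case R-order.

\begin{corollary}
Let $\varrho>1$ be the root of $\varrho^n=\varrho+1$. Every SDICOV run on
a function satisfying \eqref{eq:class} has $e_k\le\exp(-c\varrho^k)$ for
some $c>0$ and all large $k$. Some run has $e_k\asymp\exp(-\varrho^k)$.
\end{corollary}
\begin{proof}
For a nonterminating run and a suitable $C$, the numbers
$T_k=-\log(Ce_k)$ tend to infinity and satisfy $T_{k+n}\ge T_k+T_{k+1}$.
Induction gives $T_k\ge c\varrho^k$ for large $k$. The sequence
$t_k=\exp(-\varrho^k)$ satisfies (ii).
\end{proof}

\section{Bounds independent of the dimension}
\label{sec:free}

Termination in $s$ steps does not involve $n$, so its nonquadratic form
should not involve $n$ either. We prove such a form for the BFGS scaling,
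which keeps the entry $\gamma^2a$ in \eqref{eq:block} near $\lambda$.

For linear systems, bounds in terms of singular values are due to Winther
\cite{Win} and Moret \cite{Mor}. Griewank \cite{Gri} studied nonlinear
secant methods in Hilbert space. The published nonasymptotic superlinear
bounds for BFGS known to us have the form $(C/k)^{k/2}$ for the error
\cite{RN,JM,JJM}, where $C$ in general grows with $n$. Faster rates have
been proved for variants that access the Hessian, with exponents depending
on $n$; see \cite{KMT}.

\begin{theorem}\label{thm:free}
Let $\phi$ be a monic polynomial of degree $s$, with all roots in
$[\mu,\Lambda]$ and $\phi(\lambda)=0$. Let
$\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $\phi(A_0)$.
Given a BFGS run and $k\ge1$, form the list consisting of
\[
1\ \ (s-1\text{ times}),\qquad \sigma_1,\ldots,\sigma_n,\qquad
Me_0,\ldots,Me_{k-1}\ \ (2s\text{ times each}),
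\]
and let $\beta_1\ge\beta_2\ge\cdots$ be its decreasing rearrangement. Then
\[
e_k\le C^k(\beta_1\cdots\beta_k)^{1/s}\,e_0,
\]
where $C$ depends only on $\mu$, $\Lambda$, $s$ and an upper bound on
$Me_0$.
\end{theorem}
\begin{proof}
We prove a statement about an arbitrary $K$-bounded run, assuming that
the roots of $\phi$ lie in $[1/K,K]$. Replace $Me_j$ in the list by
$\epsilon_j=\|r_j\|+|\gamma_j^2a_j-\lambda|$. We claim that
\begin{equation}
\|p_k\|^s\le C^k\beta_1\cdots\beta_k\,\|p_0\|^s,\qquad C=C(K,s).
\label{eq:runbound}
\end{equation}
This suffices, because \eqref{eq:defect} gives $\epsilon_j\le CMe_j$ for
BFGS. We may assume $p_k\ne0$.

All entries of the list are bounded in terms of $K$ and $s$. Fix
$\eta\in(\beta_k,\beta_k+1]$, and let $z_1,\ldots,z_s$ be the roots of
$\phi(z)=\mathrm{i}\eta$. They are bounded, and since $\phi$ is real on
the real axis,
\[
\eta\le|\phi(z_m)-\phi(\re z_m)|\le C|\im z_m|.
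\]
For real $t$ we have
\begin{equation}
\prod_m|t-z_m|=(\phi(t)^2+\eta^2)^{1/2}.
\label{eq:roots}
\end{equation}
Let $\Phi_j=\prod_m\|V_j(z_m)\|$. In \eqref{eq:mult}, use
\[
|\gamma_j^2a_j-z|+\|r_j\|\le|\lambda-z|+\epsilon_j
\le|\lambda-z|(1+\epsilon_j/|\im z|),
\]
and multiply over $z=z_1,\ldots,z_s$. As $\prod_m|\lambda-z_m|=\eta$, we
get
\begin{equation}
\Phi_{j+1}\le C\eta\,(1+\epsilon_j/\eta)^{2s}\,\Phi_j.
\label{eq:Phi}
\end{equation}

Next we compare $\Phi_j$ with $\|p_j\|^s$. Let $\sigma_{i,j}$ be the $i$th
largest singular value of $\phi(A_j)$, taken as zero for $i>n$, and put
$\tau_{i,j}=(1+\sigma_{i,j}^2/\eta^2)^{1/2}$. Recall that
$V_j(z)=\det(A_j-zI)(A_j-zI)^{-1}p_j$. From \eqref{eq:roots} and
$\|(A_0-z_mI)^{-1}\|\le C/\eta$,
\[
\Phi_0\le C\eta^{n-s}\|p_0\|^s\prod_{i\ge1}\tau_{i,0}.
\]
Let $\pi_i$ be the squared components of $u_k$ in an orthonormal
eigenbasis of $A_k$. Concavity of the logarithm gives
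\[
\log\|(A_k-z_mI)^{-1}u_k\|\ge-\sum_i\pi_i\log|\lambda_i(A_k)-z_m|.
\]
By \eqref{eq:roots}, the sum of the right sides over $m$ is at least
$-\log(\eta\tau_{1,k})$. Hence
\[
\Phi_k\ge\eta^{n-1}\|p_k\|^s\prod_{i\ge2}\tau_{i,k}.
\]

Each $l_j-I$ has rank at most one. So $A_k-A_0$ has rank at most $2k$, and
$\phi(A_k)-\phi(A_0)$ has rank at most $2sk$. Thus
$\tau_{i,k}\ge\tau_{i+2sk,0}$. Combining the two estimates with
\eqref{eq:Phi},
\[
\frac{\|p_k\|^s}{\|p_0\|^s}\le C^k\eta^k
\Bigl(1+\frac1\eta\Bigr)^{s-1}
\prod_{i\le\min(n,2sk+1)}\Bigl(1+\frac{\sigma_i}\eta\Bigr)
\prod_{j<k}\Bigl(1+\frac{\epsilon_j}\eta\Bigr)^{2s}.
\]
There are at most $5sk$ factors $1+\beta/\eta$ here, each from a
different position in the list. Each is at most $2\max(1,\beta/\eta)$,
and fewer than $k$ entries of the list exceed $\eta$. So the right side is
at most $(2^{5s}C)^k\prod_{i\le k}\max(\eta,\beta_i)$. Letting $\eta$
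decrease to $\beta_k$ proves \eqref{eq:runbound}.
\end{proof}

On a quadratic, SDICOV and BFGS both produce the conjugate gradient
iterates, for any $\lambda$. Take $M=0$, let $\phi$ be the minimal
polynomial of $A_0$, and let $\lambda$ be one of its roots. Then
$\beta_s=0$, and we recover termination in $s$ steps. For $M>0$ we obtain
the following rates.

\begin{corollary}\label{cor:rates}
Fix $\mu,\Lambda,M,s$ and an upper bound on $e_0$. The following bounds
hold uniformly in $n$.
\begin{enumerate}
\item[(a)] If $\sigma_i\le\bar\sigma i^{-\nu}$ for all $i$, with
$\bar\sigma,\nu>0$ fixed, then $e_k\le(C/k)^{\nu k/s}e_0$.
\item[(b)] If at most a fixed number $m$ of the $\sigma_i$ are nonzero,
then
\[
e_k\le\exp\Bigl(-\exp\Bigl((1-o(1))\frac{(\log k)^2}{2\log(2s)}\Bigr)\Bigr)
\qquad(k\to\infty).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), the linear rate of Lemma~\ref{lem:global} gives
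$\beta_i\le Ci^{-\nu}$. Hence
$\beta_1\cdots\beta_k\le C^k(k!)^{-\nu}$.

In case (b), let $E_k$ be the supremum of $e_j$ over $j\ge k$ and over all
problems with the given parameters, in all dimensions. By
Lemma~\ref{lem:global}, $T_k=-\log E_k\to\infty$. We may assume
$E_k>0$ for all $k$. Fix $\kappa>2s$ and let
$k'=\lceil k/\kappa\rceil$. At most $s-1+m+2sk'$ entries of the list
exceed $ME_{k'}$, and all entries are bounded. So for large $k$,
Theorem~\ref{thm:free} gives $E_k\le C^kE_{k'}^{ck}$, whence
$T_k\ge(ck/2)T_{k'}$. Iterating this $\log_\kappa k-O(1)$ times gives
$\log T_k\ge(1-o(1))(\log k)^2/(2\log\kappa)$. Now let $\kappa$ decrease
to $2s$.
\end{proof}

Part (b) applies whenever $A_0$ has a bounded number of distinct
eigenvalues, whatever their multiplicities. If $\lambda$ is not among
them, it is included as one more root of $\phi$.

\section{The exact order for a single eigenvalue}
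\label{sec:order}

We now show that the exponents given by Theorem~\ref{thm:free} are exact
when $A_0=\lambda I$. Define
\[
\omega_0=1,\qquad \omega_{k+1}=\omega_k+\omega_{\lfloor k/2\rfloor},
\]
so that $\omega_0,\omega_1,\ldots=1,2,3,5,7,10,13,18,\ldots$. Comparing
recurrences shows that $2\omega_k$ is the number of partitions of $2k+2$
into powers of two. By Mahler's estimate \cite{Mah} for these numbers,
$\log\omega_k\sim(\log k)^2/(2\log2)$.

\begin{theorem}\label{thm:order}
Consider BFGS with $\nabla^2f(x^*)=\lambda I$.
\begin{enumerate}
\item[(a)] There is $C=C(\mu,\Lambda)$ such that, in every dimension,
$CMe_0\le1$ implies $CMe_k\le(CMe_0)^{\omega_k}$ for all $k$.
\item[(b)] For every $N\ge1$ and all sufficiently small $t>0$, there is
such a problem on $\R^{N+1}$, with $\lambda=1$, $\mu=1/2$ and $\Lambda=2$,
for which $e_k\asymp t^{\omega_k}$ for $0\le k\le N$. The constant $M$ and
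the implied constants depend only on $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{thm:free} with $\phi(z)=z-\lambda$, and let
$C\ge1$ be its constant for $Me_0\le1$. Put $E=CMe_0\le1$. If the claim
holds for indices below $k$, then
$C\beta_{j+1}\le E^{\omega_{\lfloor j/2\rfloor}}$ for $j<k$. The claim for
$k$ follows from $\omega_k=1+\sum_{j<k}\omega_{\lfloor j/2\rfloor}$.

For (b), constants depend only on $N$. We construct a run with
\[
A_0=I,\qquad\|p_0\|=t,\qquad\gamma_j^2a_j=1,\qquad
\|r_j\|\le2t^{\omega_j}.
\]
Only indices up to $2N+1$ will occur. In any such run, \eqref{eq:block}
gives $A_j=I+O(t)$ and $h_j=O(t)$. Then \eqref{eq:runbound} gives
$\|p_j\|\le Ct^{\omega_j}$.

Suppose the run has been built up to index $k\le N$. Let
$q_0=u_k,q_1,\ldots$ be the Lanczos basis of $\Kr(A_k,p_k)$. In this basis
$A_k$ is tridiagonal, with positive off-diagonal entries $c_1,c_2,\ldots$.
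Put $R_i=\|p_k\|c_1\cdots c_i$. By \eqref{eq:block}, a step with zero
defect decouples $q_0$, leaves $c_2,c_3,\ldots$ unchanged, and produces
$p_+=-\|p\|c_1q_1/a$. Continuing the run with zero defects would thus give
$\|p_{k+i}\|\asymp R_i$. Therefore
\begin{equation}
R_i\le Ct^{\omega_{k+i}}.
\label{eq:R}
\end{equation}

We choose the defects so as to maintain the following property: the space
$W=\Kr(A_k,p_k)$ has dimension $k+1$, the matrix $A_k-I$ vanishes on
$W^\perp$, and $R_i\asymp t^{\omega_{k+i}}$ for $0\le i\le k$. This holds
for $k=0$. For $k=1$ it follows from \eqref{eq:block} on taking any
$r_0\perp u_0$ of length $t$, which gives $\|p_1\|=t^2$ and $c_1=t$.

Assume the property at an index $k$ with $1\le k<N$. Choose a unit vector
$w\perp W$, and consider the step with defect
\[
r=\xi q_k+\zeta w.
\]
Then $A_+-I$ vanishes on the orthogonal complement of
$W\oplus\sspan(w)$. In an orthonormal basis of this $(k+2)$-dimensional
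space, let
\[
\Delta(\xi,\zeta)=\det[\,p_+,\ A_+p_+,\ \ldots,\ A_+^{k+1}p_+\,].
\]
By \eqref{eq:block}, this is a polynomial of degree at most $(k+2)^2$. We
compute its coefficient of $\xi^2\zeta$.

Let $U=\sspan(q_1,\ldots,q_k)$, let $S$ be the restriction of $G-bb^T/a$
to $U$, and let $\chi$ be the monic characteristic polynomial of $S$. At
$\xi=\zeta=0$ the vector $p_+$ is $\bar p=-\|p\|c_1q_1/a$, and the first
$k$ columns span $U$, with volume
\[
\Delta'=\prod_{i=1}^k(R_i/a).
\]
Hence, for $(\xi,\zeta)$ near zero, there is a unique monic polynomial
$\tilde\chi$ of degree $k$ such that
\[
X=\tilde\chi(A_+)p_+\in\sspan(u,w).
\]
It depends smoothly on $(\xi,\zeta)$ and equals $\chi$ at the origin,
where $X=0$. Column operations allow us to replace the last two columns of
the determinant by $X$ and $(A_+-I)X$.

The linear parts of $A_+$ and $p_+$ in $(\xi,\zeta)$ are
$\gamma(ur^T+ru^T)$ and $\|p\|r/a$. Put $R=R_k/a$ and
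$R'=\chi(1)\|p\|/a$. Since $S$ is tridiagonal, $r^TS^j\bar p$ is zero for
$j<k-1$ and is $-R\xi$ for $j=k-1$. So the variation of $A_+$ contributes
$-\gamma R\xi u$ to the linear part of $X$. Since $\chi(S)=0$, the
variation of $p_+$ contributes $R'\zeta w$. The variation of $\tilde\chi$
contributes a vector in $U$, which must be zero because $X\perp U$.

By \eqref{eq:block}, $(A_+-I)u=\gamma r$ and
$(A_+-I)w=\gamma\zeta u+\zeta r/a$. Write $O_j$ for terms of order at
least $j$ in $(\xi,\zeta)$. As $X$ lies exactly in $\sspan(u,w)$,
\begin{align*}
X&=-\gamma R\xi\,u+R'\zeta\,w+O_2,\\
(A_+-I)X&=\gamma R'\zeta^2u-\gamma^2R\xi(\xi q_k+\zeta w)+O_3.
\end{align*}
To find the cubic part of $\Delta$, we may therefore evaluate the first
$k$ columns at the origin and keep only the $u$ and $w$ components of the
last two. The result is
\[
\Delta=\pm\Delta'\bigl(\gamma^3R^2\xi^2\zeta-\gamma(R')^2\zeta^3\bigr)+O_4.
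\]

All norms on polynomials of bounded degree are equivalent. So we can
choose $|\xi|,|\zeta|\le t^{\omega_k}$ such that
\[
|\Delta|\ge c\,\Delta'R^2t^{3\omega_k}
\ge c\prod_{i=k+1}^{2k+2}t^{\omega_i}.
\]
The second inequality uses the induction hypothesis and the identity
$\omega_{2k+1}+\omega_{2k+2}=2\omega_{2k}+3\omega_k$. In particular,
$\Kr(A_+,p_+)=W\oplus\sspan(w)$.

In the new Lanczos basis, the matrix defining $\Delta$ is triangular, and
its diagonal entries are the new numbers $R_0,\ldots,R_{k+1}$. Each
satisfies the upper bound \eqref{eq:R} at index $k+1$, and their product
satisfies the matching lower bound. Hence each satisfies the matching
lower bound. This proves the property at index $k+1$.

From index $N$ on, take zero defects. By Theorem~\ref{thm:step}, the run
ends with a zero vector within $N+1$ further steps. For $k\le N$ we have
$\|p_k\|\asymp t^{\omega_k}$, so $\|r_k\|\le C\|p_k\|$ throughout.
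Lemma~\ref{lem:realize} supplies the objective function. It gives
$\alpha_k=1/a_k=\gamma_k^2$, so the method is BFGS with $\lambda=1$.
\end{proof}

\section{Concluding remarks}

Replacing the invariant subspace by the polynomial $\adj(A-zI)p$ makes
Vavasis's one-step argument stable under changes of the Hessian. For his
own method, this yields a complete description of the asymptotic error
sequences. For the BFGS scaling, it yields rates independent of the
dimension. By Dixon's theorem \cite{Dix} that the convex Broyden class
generates identical points under exact line search, these rates also hold
for DFP and the rest of that class.

Theorem~\ref{thm:order}(b) proves optimality for each fixed number of
steps as $e_0\to0$. We have not proved a matching lower bound for fixed
$e_0$ as $k\to\infty$, nor do we know whether the constant $2s$ in
Corollary~\ref{cor:rates}(b) can be reduced for $s>1$.

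\end{document}
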